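# A Square-Root Dimension Threshold for Smoothing-Free Standard Errors in Quantile Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard errors for a penalized regression quantile can be obtained without smoothing. One adds a linear term to the objective function, once for each selected coefficient, and records how far the estimate moves. We ask how large the selected model may be for this to work. We consider a correctly specified model with $p$ coefficients, well-conditioned Gaussian covariates, errors independent of the covariates and a negligible penalty, where $p\to\infty$ and $p\log n=o(n)$. For a typical coefficient, the ratio of estimated to asymptotic variance tends to one when $p=o(n^{1/2})$. When $p/n^{1/2}$ has a positive finite limit, the estimate is still asymptotically normal, but the ratio has the random limit $A+B\chi_1^2$ with $A>1$ and $B>0$. These constants come from one scalar equation and do not depend on the error distribution. For standard normal covariates and no penalty, the ratio diverges when $p/n^{1/2}\to\infty$. We give two corrections that require no additional fits. The main tool is a limit law for the difference between two regression quantiles on the scale $p/n$, far below their estimation error.

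**Keywords** Adaptive-LASSO; Diverging dimension; Gaussian comparison; Quantile crossing; Quantile regression; Variance estimation

## 1 Introduction

The asymptotic variance of a regression quantile involves the conditional density of the response. Estimating this density usually requires a bandwidth, although the regression quantile itself needs none. Variance estimates that avoid smoothing are therefore attractive, particularly when a penalty parameter has already been tuned.

Consider the linear quantile regression model (Koenker and Bassett, 1978),

$$Q_Y(\tau|Z)=Z^T\beta_0(\tau),\tag{1}$$

where $Z=(1,\tilde Z^T)^T$ and $Q_Y(\tau|Z)$ is the $\tau$-th conditional quantile of $Y$. Peng, Xu and Kutner (2014) selected variables in this model by a uniform adaptive LASSO. They then obtained standard errors by adapting a device of Huang (2002) and Peng and Fine (2009). If the selected model has $p$ coefficients, it is refitted $p$ times, each time with a linear term built from one column of the square root of the score covariance. The outer products of the $p$ displacements are summed. This is a deterministic relative of the resampling method of Parzen, Wei and Ying (1994).

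The existing justification of this procedure holds $p$ fixed. The estimator itself is known to tolerate growing models: Zheng, Peng and He (2015) proved weak convergence with $o(n^{1/3})$ relevant covariates. It is natural to ask how many coefficients the standard errors can tolerate, and what they estimate beyond that point.

To our knowledge, earlier work does not answer this question. Portnoy (2012) studied regression quantiles on fine scales in fixed dimension. Belloni et al (2019) and He et al (2023) gave sufficient growth conditions for inference based on kernels or resampling. Exact limits for M-estimators are available when $p/n$ has a positive limit (El Karoui et al, 2013; Thrampoulidis, Abbasi and Hassibi, 2018). In that regime, El Karoui and Purdom (2018) found failures of the bootstrap and the jackknife, and Gibbs, Cherian and Candès (2025) corrected the coverage bias of fitted quantiles. These exact limits describe an estimator on the scale of its error, $(p/n)^{1/2}$. Our question concerns displacements that are a vanishing fraction of that error.

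In this paper, we determine the size of such displacements for Gaussian covariates and independent errors, when $p\to\infty$ and $p\log n=o(n)$. The result shows that the procedure already fails when $p$ is of order $n^{1/2}$, although the classical normal approximation and variance formula are still correct there. The variance estimates are too large, and they do not concentrate, so no deterministic factor repairs them. Centering the refits at their own mean removes the randomness, and an explicit factor then removes the bias.

The proof builds on three existing ideas. The first is the change of variables behind the finite-sample density of Koenker and Bassett (1978). The second is the transfer of exponentially unlikely events from a planted model (Achlioptas and Coja-Oghlan, 2008). The third is the use of Gordon's (1985) inequality conditionally on a first fit, which Celentano and Montanari (2024) developed for proportional dimensions. The additional observation here is that cases far from the true quantile act as a random linear term. This makes the planted model accurate up to a factor $\exp\{o(p)\}$.

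## 2 The Methods and Their Properties

### 2.1 Variance estimation by perturbation

The data are $n$ independent replicates $(Y_i,Z_i)$ of $(Y,Z)$, where $Z\in R^p$ contains the intercept and the retained covariates. We treat the retained set as nonrandom. The results carry over to any selection rule that returns this set with probability tending to one.

Fix $\tau\in(0,1)$, write $\beta_0=\beta_0(\tau)$ and $\nu^2=\tau(1-\tau)$, and let $\rho_\tau(x)=x\{\tau-I(x<0)\}$. We use $u^{(j)}$ for the $j$th component of $u$, $\iota_k$ for the $k$th coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. Define

$$L_n(b)=\sum_{i=1}^n\rho_\tau(Y_i-Z_i^Tb),\qquad \pi_n(b)=\lambda_n\sum_{j=2}^pw_{n,j}|b^{(j)}|,$$

where $\lambda_n\ge0$ and $w_{n,j}\ge0$ may depend on the data. Let $\hat\beta$ minimize $L_n+\pi_n$. Given a positive definite matrix $\Omega_n$ with positive definite square root $\Omega_n^{1/2}$, and a nonrandom step length $t_n>0$, let

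$$b_k=\arg\min_b\{L_n(b)+\pi_n(b)-t_nn^{1/2}b^T\Omega_n^{1/2}\iota_k\},\qquad k=1,\dots,p.\tag{2}$$

Ties are broken by the least sum of squared residuals. With $\bar b=p^{-1}\sum_kb_k$, define

$$\hat\sigma_j^2=t_n^{-2}\sum_{k=1}^p(b_k^{(j)}-\hat\beta^{(j)})^2,\qquad \check\sigma_j^2=t_n^{-2}\sum_{k=1}^p(b_k^{(j)}-\bar b^{(j)})^2.\tag{3}$$

The proposal of Peng et al (2014, Section 2.3) is $\hat\sigma_j^2$ with $t_n=1$. Two natural choices of $\Omega_n$ are

$$\nu^2n^{-1}\sum_iZ_iZ_i^T\qquad\text{and}\qquad n^{-1}\sum_iZ_iZ_i^T\{\tau-I(Y_i<Z_i^T\hat\beta)\}^2.\tag{4}$$

The second is their matrix without its penalty term.

### 2.2 Asymptotic results

We use the following conditions.

- **C1** (i) $\tilde Z$ is multivariate normal; (ii) the eigenvalues of $\Sigma=E(ZZ^T)$ stay in a fixed compact subset of $(0,\infty)$.
- **C2** $Y=Z^T\beta_0+\varepsilon$, where $\varepsilon$ is independent of $Z$ and has a fixed law with $\mathrm{pr}(\varepsilon<0)=\tau$. Near zero this law has a density, which is continuous at zero with value $f_0>0$.
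- **C3** $p\to\infty$ and $p\log n=o(n)$.
- **C4** (i) $\lambda_n(\sum_jw_{n,j}^2)^{1/2}=o_p(t_nn^{1/2})$; (ii) $\|\Omega_n-\nu^2\Sigma\|=o_p(1)$.

Condition C2 requires no moments. For $t_n=1$, C4(i) is the condition under which Zheng et al (2015, Theorem 3.2) obtain a limit free of penalty bias. Both matrices in (4) satisfy C4(ii) in the settings below; see Appendix B. The target of (3) is the classical asymptotic variance

$$\sigma_j^2=\nu^2(\Sigma^{-1})_{jj}/(nf_0^2).$$

The limits are expressed through the function

$$\varphi(x)=\{|x|^3-(|x|-1)_+^3\}/3.$$

Put $\varphi_\theta(x)=\varphi(\theta x)/\theta^2$ for $0<\theta<\infty$, and $\varphi_\infty(x)=x^2$. Let $G,G_1,G_2$ be independent standard normal variables. For $|c|\le1$, define $\Lambda(\theta,c)$ as the solution $\Lambda$ of

$$E\varphi_\theta\{c+(\Lambda-c^2)^{1/2}G\}=1,\tag{5}$$

and write $\Lambda(\theta)=\Lambda(\theta,0)$.

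Since $\varphi_\theta$ is strictly convex and $\varphi_\theta(x)\le x^2$, the solution is unique and at least one. It is continuous on $(0,\infty]\times[-1,1]$. Since $\varphi(x)/x^2$ increases strictly from 0 to 1 with $|x|$, the function $\Lambda(\theta)$ decreases strictly from $\infty$ to $\Lambda(\infty)=1$. The bounds $|x|-1/3\le x^2-\varphi(x)\le|x|$ and the cubic form of $\varphi$ near zero give

$$\Lambda(\theta)=1+(2/\pi)^{1/2}\theta^{-1}+O(\theta^{-2})\quad(\theta\to\infty),\qquad \Lambda(\theta)\sim\{9\pi/(8\theta^2)\}^{1/3}\quad(\theta\to0).\tag{6}$$

Our first theorem describes how a regression quantile responds to a linear term. Let $\hat\beta[s]$ minimize $L_n(b)-s^Tb$.

**Theorem 1**—Assume C2–C3 and $\tilde Z\sim N(0,I_{p-1})$. Let $T_n/p\to\theta\in(0,\infty]$ and $T_n=o\{(np)^{1/2}\}$. The following hold uniformly over any nonrandom list of at most $p^2$ pairs $(s,e)$ with $\|e\|=1$ and $\max\|s\|=o\{(np)^{1/2}\}$.

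i. (local law) Define $\eta$ by

$$\frac{nf_0}{T_n}\{\hat\beta[s+T_ne]-\hat\beta[s]\}=e+\eta.$$

Then $\|\eta\|^2=\Lambda(\theta,e^{(1)})-1+o_p(1)$. The projection of $\eta$ on the span of $\iota_1$, $e$ and $\hat\beta[s]-\beta_0$ is $o_p(1)$.

ii. (stability) Adding to $L_n(b)-s^Tb$ any convex function with Lipschitz constant $o_p(T_n)$, possibly depending on the data, moves the minimizer by $o_p(T_n/n)$.

Classical linearization predicts $\eta\approx0$. For finite $\theta$, the predicted displacement does occur, but it is accompanied by an orthogonal displacement of comparable length.

To state the effect on (3), define

$$\theta_n=\frac{t_n\{n\tau(1-\tau)\}^{1/2}}{p},\qquad A=\Lambda(2^{1/2}\theta),\qquad B=\Lambda(\theta)-\Lambda(2^{1/2}\theta).\tag{7}$$

Thus $A>1$ and $B>0$ when $\theta<\infty$, whereas $A=1$ and $B=0$ when $\theta=\infty$.

**Theorem 2**—Assume that $t_n=o(p^{1/2})$ and $\theta_n\to\theta\in(0,\infty]$. Under C1–C4, the empirical distribution of the triples

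$$\left(\frac{\hat\beta^{(j)}-\beta_0^{(j)}}{\sigma_j},\ \frac{\hat\sigma_j^2}{\sigma_j^2},\ \frac{\check\sigma_j^2}{\sigma_j^2}\right),\qquad j=1,\dots,p,$$

converges weakly, in probability, to the law of $(G_1,\ A+BG_2^2,\ A)$.

The following heuristic explains the limit. With $t_n=1$, each refit changes about $n^{1/2}$ residual signs. Each change adds to the score a vector of squared length about $p$, mostly in an unintended direction. The total $pn^{1/2}$ competes with the squared length of the linear term, which is of order $n$. The same observations change sign in many refits, and their shared contribution produces $BG_2^2$.

For standard normal covariates we can treat an individual slope throughout the range C3.

**Theorem 3**—Assume C2–C3, $\tilde Z\sim N(0,I_{p-1})$, $\lambda_n=0$ and $t_n=1$. Let $\Omega_n$ be either matrix in (4), and fix $j\ge2$. Then $(\hat\beta^{(j)}-\beta_0^{(j)})/\sigma_j$ converges in distribution to $N(0,1)$, and

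i. if $p/n^{1/2}\to0$, then $\hat\sigma_j^2/\sigma_j^2\to1$ in probability;

ii. if $p/n^{1/2}\to\nu/\theta\in(0,\infty)$, then $\hat\sigma_j^2/\sigma_j^2\to A+BG^2$ in distribution;

iii. if $p/n^{1/2}\to\infty$, then $\hat\sigma_j^2/\sigma_j^2\to\infty$ in probability.

By passing to subsequences, the variance estimate in this setting is consistent if and only if $p=o(n^{1/2})$. The three theorems are proved in Appendices A–C.

### 2.3 Inference

Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Under the conditions of Theorem 2, the proportion of the intervals $\hat\beta^{(j)}\pm z_{\alpha/2}\hat\sigma_j$ that cover their targets converges in probability to

$$\mathrm{pr}\{|G_1|\le z_{\alpha/2}(A+BG_2^2)^{1/2}\}.$$

This exceeds $1-\alpha$ whenever $\theta<\infty$. Under C1–C4, Theorem 2 gives two ways of restoring the limit $1-\alpha$.

1. When $p=O(n^{1/2})$, keep $t_n=1$ and replace $\hat\sigma_j^2$ by $\check\sigma_j^2/\Lambda(2^{1/2}\theta_n)$. This reuses the same refits, and the divisor depends only on $n$, $p$ and $\tau$.
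2. Throughout C3, use $\hat\sigma_j^2$ with $t_n=\max(1,p^{3/4}n^{-1/4})$. Then $t_n=o(p^{1/2})$ and $\theta_n\ge\nu(n/p)^{1/4}\to\infty$.

### 2.4 An extension to neighboring quantile levels

Coefficient functions are often computed on a fine grid of levels. Let $\tilde\beta(\tau)$ denote the unpenalized regression quantile. Since $\rho_{\tau'}(x)=\rho_\tau(x)+(\tau'-\tau)x$, a change of level is itself a linear perturbation.

**Corollary 1**—Assume C1–C3, fix $\theta\in(0,\infty)$, and let $Z$ be a new covariate vector. With $\Phi$ the standard normal distribution function,

$$\mathrm{pr}\{Z^T\tilde\beta(\tau+\theta p/n)<Z^T\tilde\beta(\tau)\mid\text{data}\}\to\Phi[-\{\Lambda(\theta,1)-1\}^{-1/2}]\quad\text{in probability}.$$

To see this, use equivariance to take $\tilde Z$ standard normal. The linear term is $(\theta p/n)\sum_iZ_i=\theta p\{\iota_1+o_p(1)\}$. Apply Theorem 1 with $T_n=\theta p$, $e=\iota_1$ and $s\in\{0,T_n\iota_1\}$. Given the data, the rescaled difference of fitted quantiles is then normal with mean $1+o_p(1)$ and variance $\Lambda(\theta,1)-1+o_p(1)$.

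Neocleous and Portnoy (2008) studied monotonicity on grids in fixed dimension. Corollary 1 gives an exact crossing probability at grid spacings of order $p/n$.

## 3 Numerical Illustration

Table 1 gives numerical solutions of (5). They are values of the limiting formulas; we report no Monte Carlo experiment.

**Table 1.** Constants in the limit $A+BG^2$ of the variance ratio

| $\theta$ | $A$ | $B$ | Mean of the limit, $\Lambda(\theta)$ |
|---|---|---|---|
| 0.5 | 2.09 | 0.43 | 2.52 |
| 1 | 1.56 | 0.22 | 1.78 |
| 2 | 1.28 | 0.11 | 1.39 |
| 4 | 1.14 | 0.06 | 1.20 |
| 8 | 1.07 | 0.03 | 1.10 |

These values of $\theta$ arise at ordinary sample sizes. With $t_n=1$, a median regression with $n=400$ and $p=10$ has $\theta_n=1$. So does one with $n=10{,}000$ and $p=50$, despite having 200 observations per coefficient.

## 4 Remarks

Our results are compatible with the fixed-dimension theory of Peng et al (2014). They show that the size of the perturbation plays the role of a bandwidth, which must grow with the selected model once $p$ reaches the order $n^{1/2}$.

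Gaussianity is used throughout the proofs, and we expect the constants to change with the covariate distribution. We have not treated heteroscedastic errors or censoring. The second correction in Section 2.3 does not use the constants and may be the better candidate for those settings.

Formula (6) suggests that the divergence in Theorem 3(iii) occurs at the rate $(p^2/n)^{1/3}$. We have proved the divergence but not this rate.

## Appendix A: Proof of Theorem 1

By equivariance, take $\beta_0=0$ and $f_0=1$. Write $z_i=(1,\tilde z_i^T)^T$ for the standard covariates and $z$ for an independent copy. Put $T=T_n$, $\theta_n=T/p$ and $\psi_i=\tau-I(\varepsilon_i<0)$. The letter $C$ denotes constants that do not depend on $n$.

### A.1 Near and far observations

Choose $\delta\to0$ with $p\log n=o(n\delta^2)$. Define $\delta_\pm$ by

$$\mathrm{pr}(-\delta_-\le\varepsilon<0)=\tau\delta,\qquad \mathrm{pr}(0\le\varepsilon\le\delta_+)=(1-\tau)\delta.$$

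Then $\delta_0=\min(\delta_-,\delta_+)$ has exact order $\delta$. Call observation $i$ *near* if $\varepsilon_i\in[-\delta_-,\delta_+]$, and *far* otherwise. Being near is independent of $\psi_i$. Let $\mathcal N$ be the set of near observations, let $m=|\mathcal N|$, and put

$$L^\circ(b)=\sum_{i\in\mathcal N}\rho_\tau(\varepsilon_i-z_i^Tb),\qquad W=\sum_{i\notin\mathcal N}\psi_iz_i,\qquad S^2=\sum_{i\notin\mathcal N}\psi_i^2.$$

Given $\mathcal N$, the vector $W$ is independent of the near observations. The variable $\tau(n-m)-W^{(1)}$ is binomial$(n-m,\tau)$ and determines $S^2$. Given all the errors, the remaining part $\tilde W$ of $W$ is $N(0,S^2I_{p-1})$. Hence $W^{(1)}=O_p(n^{1/2})$, and

$$m/(n\delta)\to1,\qquad S^2/(n\nu^2)\to1,\qquad \|\tilde W\|^2/(np\nu^2)\to1\quad\text{in probability}.\tag{8}$$

Let $b^\circ(y)$ denote a minimizer of $L^\circ(b)-y^Tb$.

**Lemma 1**—With probability tending to one, minimizers exist for all $\|y\|\le(np)^{1/2}$. Uniformly over these $y$ and all minimizers, $\|nb^\circ(y)-y\|=o_p\{(np)^{1/2}\}$.

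*Proof.* Let $r=2(p/n)^{1/2}$, so that $r=o(\delta_0)$. For $\varepsilon_i\ne0$,

$$\rho_\tau(\varepsilon_i-x)-\rho_\tau(\varepsilon_i)=-x\psi_i+(|x|-|\varepsilon_i|)_+I(x\varepsilon_i>0).$$

Multiply by $I(i\in\mathcal N)$ and take expectations. The first term vanishes. The second is at most $\{1+o(1)\}x^2/2$, and equals $\{1+o(1)\}x^2/2$ uniformly in $|x|\le\delta_0$. Thus $E\{L^\circ(b)-L^\circ(0)\}=n\|b\|^2/2+o(p)$ uniformly in $\|b\|\le r$.

By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected supremum of the centered process on this ball is at most $Cr(n\delta p)^{1/2}=o(p)$. Convexity gives the result. ∎

### A.2 Comparison with a planted model

Almost surely the near observations are in general position. Whenever Lemma 1 applies, some minimizer is therefore a vertex $b=z_h^{-1}\varepsilon_h$. Here $h\subset\mathcal N$ indexes exactly $p$ zero residuals, and $z_h$ has rows $z_i^T$, $i\in h$. With $r_i=\varepsilon_i-z_i^Tb$, optimality means that

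$$y=\sum_{i\in\mathcal N}(a_i-\tau)z_i,\qquad a_i=I(r_i<0)\ \ (i\notin h),\qquad a_i\in[0,1]\ \ (i\in h).\tag{9}$$

We call $\{b,(z_i,r_i,a_i)_{i\in\mathcal N}\}$ the *configuration* at $y$. Put $I_i=[-a_i,1-a_i]$. Since $\rho_\tau(-x)=\max_{0\le a\le1}(a-\tau)x$,

$$L^\circ(b+d)-L^\circ(b)-y^Td=\sum_{i\in\mathcal N}\max_{\xi\in I_i}\xi(z_i^Td-r_i).\tag{10}$$

In particular, the minimizer is unique if $0<a_i<1$ for all $i\in h$.

For $y=W+s$, the first coordinate of (9) forces $\sum_{i\in h}a_i\equiv s^{(1)}+n\tau$ modulo one. For nonrandom $m$ and $b$, define the *planted law* $P_{m,b}$ of a configuration as follows.

- The vectors $z_1,\dots,z_m$ are independent copies of $z$, and $h=\{1,\dots,p\}$.
- For $i\in h$, set $r_i=0$. The variables $a_1,\dots,a_{p-1}$ are independent uniforms on $(0,1)$, and $a_p$ is determined by the congruence.
- For $i>p$, draw $\varepsilon_i$ from the error law conditioned on being near. Set $r_i=\varepsilon_i-z_i^Tb$ and $a_i=I(r_i<0)$.

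All the draws are independent.

**Lemma 2**—Fix a sequence $\bar s_n=o\{(np)^{1/2}\}$. There are $\epsilon_n\to0$ and events $\mathcal G_n$ with probability tending to one such that the following holds for every nonrandom $\|s\|\le\bar s_n$. On $\mathcal G_n$, the minimizer $b^\circ(W+s)$ is almost surely unique. For every measurable set $\mathcal E$ of configurations that is invariant under relabeling,

$$\mathrm{pr}(\mathcal G_n,\ \text{the configuration at }W+s\text{ is in }\mathcal E)\le\exp(\epsilon_np)\sup_{m,b}P_{m,b}(\mathcal E)^{1/2}.\tag{11}$$

The supremum is over $|m/(n\delta)-1|\le\epsilon_n$ and $\|b\|\le(p/n)^{1/2}$.

*Proof.* Let $\mathcal G_n$ be the event on which (8), Lemma 1 and $W^{(1)}=o\{(np)^{1/2}\}$ hold with deterministic tolerances tending to zero slowly enough. On this event, $b^\circ(W+s)$ lies in a nonrandom ball $\mathcal B$ about zero of radius $\{1+o(1)\}\nu(p/n)^{1/2}$. Its volume is at most $\exp\{o(p)\}(2\pi\mathrm e\nu^2/n)^{p/2}$.

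Condition on $\mathcal N$. Let $\mu$ be the product of counting measure on the lattice of values of $W^{(1)}+s^{(1)}$ and Lebesgue measure on $R^{p-1}$. The binomial probabilities are at most $Cn^{-1/2}$. Thus, at the values allowed by (8), the $\mu$-density of $W+s$ is at most

$$D=\exp\{o(p)\}(2\pi\mathrm e\,n\nu^2)^{-p/2}.$$

Fix the near observations and $h$. By (9) and the congruence, $y$ is an injective, piecewise affine function of $p-1$ of the $a_i$, $i\in h$. Its Jacobian relative to $\mu$ is $|\det z_h|$. Indeed, if $i_0$ is the omitted index, the linear part has columns $\tilde z_i-\tilde z_{i_0}$. Values of $y$ for which some $a_i$, $i\in h$, equals 0 or 1 therefore form a $\mu$-null set. This proves uniqueness.

Now sum over the $\binom mp$ choices of $h$, and change variables from $\varepsilon_h$ to $b=z_h^{-1}\varepsilon_h$. This gives a second factor $|\det z_h|$. Each near error has density at most $\{1+o(1)\}/\delta$. The conditional probability in question is therefore at most

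$$D\binom mp\left\{\frac{1+o(1)}{\delta}\right\}^p\int_{\mathcal B}E_{m,b}\{(\det z_h)^2I_{\mathcal E}\}\,db\ \le\ \frac{\exp\{o(p)\}}{p!}\sup_{b\in\mathcal B}E_{m,b}\{(\det z_h)^2I_{\mathcal E}\}.$$

Under $P_{m,b}$, Gram–Schmidt orthogonalization of the columns shows that $(\det z_h)^2$ has the law of $p\prod_{k=1}^{p-1}\chi_k^2$, with independent factors. Hence $E_{m,b}(\det z_h)^4=(p!)^2p(p+1)/2$. The Cauchy–Schwarz inequality yields (11). ∎

We next return to the full objective. By convexity of the far terms,

$$L_n(b)\ge L^\circ(b)-W^Tb+\sum_{i\notin\mathcal N}\rho_\tau(\varepsilon_i),$$

with equality if $|z_i^Tb|\le\delta_0$ for all far $i$.

Condition on all errors, the near covariates and $W$. Then $b^\circ(W+s)$ is fixed. A far $\tilde z_i$ is normal, with mean $\psi_i\tilde W/S^2$ and covariance at most the identity. For any $2p^2$ nonrandom values of $s$ as in Lemma 2, a union bound gives

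$$\max_s\max_{i\notin\mathcal N}|z_i^Tb^\circ(W+s)|=O_p\{(p\log n/n)^{1/2}\}=o_p(\delta_0).$$

Consequently, with probability tending to one, $\hat\beta[s]=b^\circ(W+s)$ is the unique minimizer for all these $s$. On the same event, for every $d$,

$$L_n(\hat\beta[s]+d)-L_n(\hat\beta[s])-s^Td\ge\sum_{i\in\mathcal N}\max_{\xi\in I_i}\xi(z_i^Td-r_i).\tag{12}$$

### A.3 Analysis of the planted model

Put $\bar r_i=nr_i/T$, and define

$$\mathcal L(v)=\frac1p\sum_{i\in\mathcal N}\max_{\zeta\in I_i/\theta_n}\zeta(z_i^Tv-\bar r_i),\qquad \mathcal L_0(v)=\frac1p\sum_{i\in h}\max_{\xi\in I_i}\xi z_i^Tv.$$

At $d=Tv/n$, the right side of (10) equals $(T^2/n)\mathcal L(v)$. Let $\Pi$ be the projection on the span of $\iota_1$, $e$ and $b$, and put

$$\kappa(v)=\{\|v\|^2-E\varphi_\theta(z^Tv)\}^{1/2},\qquad \mathcal D(v)=\max\big\{\|\Pi(v-e)\|,\ \big|\,\|v-e\|-\kappa(v)\big|\big\}.$$

Call an event *overwhelming* if its $P_{m,b}$-probability is at least $1-\exp(-c_0p)$ for some $c_0>0$ and all large $n$, uniformly in $m,b,s$ and $e$.

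**Lemma 3**—Fix $0<\epsilon<1$ and let $\|e\|=1$. For some $c_\epsilon>0$, the following events are overwhelming:

a. every minimizer of $\mathcal L(v)-e^Tv$ satisfies $\mathcal D(v)\le\epsilon$;

b. $\mathcal L(v)\ge c_\epsilon$ whenever $\|v\|=\epsilon$;

c. $\mathcal L_0(v)\ge c_\epsilon\|v\|$ whenever $|e^Tv|\ge\epsilon\|v\|$.

Part (c) requires no assumption on $T$.

*Proof. Step 1: Gaussian comparison.* We use the following theorem of Thrampoulidis, Oymak and Hassibi (2015), based on Gordon (1985). Let the matrix $X$ and vectors $g,g'$ have independent standard normal entries. For a continuous function $\Psi$ on a product of compact sets, put

$$V=\min_v\max_\zeta\{\zeta^TXv+\Psi(v,\zeta)\},\qquad V'=\min_v\max_\zeta\{\|v\|g^T\zeta+\|\zeta\|g'^Tv+\Psi(v,\zeta)\}.$$

Then $\mathrm{pr}(V<x)\le2\,\mathrm{pr}(V'\le x)$. If the sets are convex and $\Psi$ is convex–concave, then also $\mathrm{pr}(V>x)\le2\,\mathrm{pr}(V'\ge x)$. Some coordinates of $v$ may enter through $\Psi$ alone: shrink them by a factor in the Gaussian terms and let that factor tend to zero.

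Rotate the slopes so that $b$ is supported on the first two coordinates. Split $v=(v',v'')$ and $z_i=(z_i',z_i'')$ accordingly. The matrix with rows $z_i''$ is standard Gaussian and independent of all $(z_i',r_i,a_i)$, on which we condition. The comparison function for $\mathcal L$ is

$$\mathcal A(v)=\max_{\zeta_i\in I_i/\theta_n}\Big\{\frac1p\sum_i\zeta_i(q_i-\bar r_i)+p^{-1/2}\|\zeta\|\gamma^Tv\Big\},\qquad q_i=z_i'^Tv'+\|v''\|g_i.$$

Here $\gamma$ has first two coordinates zero and the others independent $N(0,1/p)$. Unconditionally, $q_i$ has the law of $z^Tv$.

We work on a ball $\|v\|\le R$. Since $\kappa(v)^2\le\|v\|/\theta$, a large fixed $R$ ensures that $\mathcal D(v)\ge1$ whenever $\|v\|\ge R$. We write $\approx$ when, for every fixed tolerance, agreement within that tolerance throughout the ball is overwhelming. For example, $\|\gamma\|\approx1$ and $\|\Pi\gamma\|\approx0$.

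*Step 2: Two averages.* Let $\zeta_i(x)$ be the point of $I_i/\theta_n$ nearest to $x-\bar r_i$, and put

$$M_i(x)=\zeta_i(x)(x-\bar r_i)-\zeta_i(x)^2/2=\int_0^x\zeta_i(y)\,dy.$$

We claim that

$$\frac1p\sum_iM_i(q_i)\approx\frac{\|v\|^2}2,\qquad \hat\kappa^2\equiv\frac1p\sum_i\zeta_i(q_i)^2\approx\kappa(v)^2.\tag{13}$$

For $i\notin h$, consider the conditional density of $\bar r_i$ given $(z_i',g_i)$, multiplied by $(m-p)/p$. It is at most $\{1+o(1)\}\theta_n$. It equals $\{1+o(1)\}\theta_n$ at arguments $y$ with $|z_i^Tb|+T|y|/n\le\delta_0$. Both $\|b\|$ and $T/n$ are $o(\delta_0)$, so this covers all $|y|\le|q_i|$ outside an event of vanishing probability.

For $x>0$, we have $\zeta_i(x)=\min\{(x-\bar r_i)_+,1/\theta_n\}$ if $\bar r_i>0$, and $\zeta_i(x)=0$ if $\bar r_i<0$. For $i\in h$, we have $\zeta_i(x)=\min\{x,(1-a_i)/\theta_n\}$. Integrating against the density $\theta_n$ for $\bar r_i$ and the uniform law for $a_i$ gives

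$$\theta_n\int_0^x\min(y,1/\theta_n)^l\,dy+\theta_n\int_0^{1/\theta_n}\min(x,y)^l\,dy=\begin{cases}x,&l=1,\\x^2-\varphi_{\theta_n}(x),&l=2.\end{cases}$$

Negative $x$ is symmetric. Integrating the case $l=1$ in $x$ gives $x^2/2$. The conditional means involved are dominated by $Cq_i^2$, so the expectations in (13) have the stated values up to a uniform $o(1)$.

For concentration, put $U_i=\|(z_i',g_i)\|$. The $i$th summands are functions of the three-dimensional parameter $(v',\|v''\|)$. They vanish at zero and have Lipschitz constant

$$K_i=2\theta_n^{-1}U_iI(|\bar r_i|\le RU_i).$$

The density bound and $\liminf\theta_n>0$ give $\sum_iEK_i^l\le pC^ll!$ for all integers $l\ge1$. By Bernstein's inequality, $\sum_iK_i\le Cp$ is overwhelming, and so is concentration at each fixed parameter. The single term involving the dependent variable $a_p$ is at most $CU_p$ and is negligible. A finite net now proves (13).

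*Step 3: Lower bound.* Substitute $\zeta_i=\zeta_i(q_i)$ in $\mathcal A$. By (13),

$$\mathcal A(v)-e^Tv\ \ge\ \frac1p\sum_iM_i(q_i)+\frac{\hat\kappa^2}2+\hat\kappa\gamma^Tv-e^Tv\ \approx\ \frac12\|v-e+\kappa(v)\gamma\|^2-\frac12\|e\|^2.\tag{14}$$

Up to any fixed tolerance, $\|v-e+\kappa(v)\gamma\|\ge\mathcal D(v)$. The comparison theorem shows that the following is overwhelming:

$$\mathcal L(v)-e^Tv\ge-\tfrac12+\epsilon^2/4\qquad\text{whenever }\|v\|\le R\text{ and }\mathcal D(v)\ge\epsilon.\tag{15}$$

Calculation (14) also holds with $e=0$. On the sphere $\|v\|=\epsilon$, the difference $\|v\|-\kappa(v)$ is a positive continuous function of $v^{(1)}\in[-\epsilon,\epsilon]$. Applying the comparison theorem on this sphere proves (b).

*Step 4: Upper bound.* Put $c=e^{(1)}$, and choose $\sigma>0$ so that

$$E\varphi_\theta\{c+(1+\sigma^2-c^2)^{1/2}G\}=1+\epsilon^2/8.$$

Then $\epsilon^2/8\le\sigma^2\le C$. Take $v=e-\sigma\gamma$, with $R$ chosen large enough to contain this point. We have $v^{(1)}=c$, $\|v\|^2\approx1+\sigma^2$, $\hat\kappa^2\approx\sigma^2-\epsilon^2/8$ and $-\gamma^Tv\approx\sigma$. Hence $\hat\kappa\le-\gamma^Tv$ is overwhelming.

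Write $\zeta^*=(\zeta_i(q_i))_i$. This is the projection of $q-\bar r$ on the feasible box, so every feasible $\zeta$ satisfies

$$\zeta^T(q-\bar r)\le\zeta^{*T}(q-\bar r-\zeta^*)+\|\zeta\|\,\|\zeta^*\|.$$

When $\hat\kappa\le-\gamma^Tv$, the last term is absorbed by the term of $\mathcal A$ involving $\gamma$. Therefore

$$\mathcal A(v)-e^Tv\le\frac1p\sum_iM_i(q_i)-\frac{\hat\kappa^2}2-e^Tv\approx-\frac12+\frac{\epsilon^2}{16}.$$

By the convex part of the comparison theorem, it is overwhelming that the minimum of $\mathcal L(v)-e^Tv$ over the ball is at most $-1/2+\epsilon^2/8$. Inequality (15) covers the boundary of the ball. Convexity now proves (a).

*Step 5: Part (c).* By homogeneity, take $\|v\|=1$. For a fixed $\vartheta>0$, let $\zeta_i$ be the point of $I_i/\vartheta$ nearest to $q_i$, and put $\hat\kappa_0^2=p^{-1}\sum_{i\in h}\zeta_i^2$. The concentration argument of Step 2 gives $\hat\kappa_0^2\approx E\zeta_1^2$. For small $\vartheta$, this expectation is at least $1-\epsilon^2/2$, uniformly in $v$.

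Substitute $\xi_i=\vartheta\zeta_i$ in the comparison function for $\mathcal L_0$. Since $\zeta_iq_i\ge\zeta_i^2$, that function is at least $\vartheta\hat\kappa_0(\hat\kappa_0-|\gamma^Tv|)$. If $|e^Tv|\ge\epsilon$, then

$$|\gamma^Tv|\le|\gamma^Te|+\|\gamma\|(1-\epsilon^2)^{1/2}\approx(1-\epsilon^2)^{1/2}.$$

The comparison function is thus bounded below by a positive constant, and (c) follows. ∎

### A.4 Completion of the proof

By Lemma 2 and a union bound, the conclusions of Lemma 3 hold for the actual configurations at all listed pairs, with probability tending to one.

By (10), the vector $v=(n/T)\{\hat\beta[s+Te]-\hat\beta[s]\}$ minimizes $\mathcal L(v)-e^Tv$. Thus $v$ is bounded and $\mathcal D(v)=o_p(1)$, uniformly over the list. This gives $\Pi\eta=o_p(1)$ and

$$E\varphi_\theta(z^Tv)=\|v\|^2-\kappa(v)^2=1+2e^T\eta+\|\eta\|^2-\kappa(v)^2=1+o_p(1),$$

where the expectation is over $z$. Now $z^Tv$ is normal with mean $v^{(1)}=e^{(1)}+o_p(1)$ and second moment $\|v\|^2$. Uniqueness in (5) and compactness give $\|v\|^2=\Lambda(\theta,e^{(1)})+o_p(1)$. This proves (i).

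By (12) and Lemma 3(b), the objective exceeds its minimum by at least $c_\epsilon T^2/n$ on the sphere of radius $\epsilon T/n$ about $\hat\beta[s]$. The added function changes this excess by $o_p(T^2/n)$. Convexity keeps every new minimizer inside the sphere, which proves (ii). ∎

## Appendix B: Proof of Theorem 2

*Reduction.* Write $Z=Hz$ with $z$ standard and $HH^T=\Sigma$. Use the parameter $f_0H^T(b-\beta_0)$, and multiply the errors and the objective by $f_0$. In this appendix, $\hat\beta[\cdot]$ refers to the resulting standardized problem.

Put $T=t_n\nu n^{1/2}$, which satisfies the conditions of Theorem 1. The vectors $e_k=H^{-1}\Sigma^{1/2}\iota_k$ form a nonrandom orthonormal basis. By C1(ii) and C4, the $k$th linear term in (2) becomes $T\{e_k+o_p(1)\}$, uniformly in $k$. The penalty has Lipschitz constant $o_p(T)$. By Theorem 1(ii), the transformed $\hat\beta$ and $b_k$ are uniformly within $o_p(T/n)$ of $\hat\beta[0]$ and $\hat\beta[Te_k]$.

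Define

$$\eta_0=(n/p)^{1/2}\hat\beta[0]/\nu,\qquad \eta_k=(n/T)\{\hat\beta[Te_k]-\hat\beta[0]\}-e_k\quad(k\ge1).$$

Lemma 1 and (8) give $\|\eta_0\|\to1$ and $\eta_0^{(1)}\to0$ in probability.

Set $e_0=0$, and replace each $\eta_k$ by its projection on $\{\iota_1,e_k\}^\perp$. Replace it by zero if its norm exceeds a large constant, or if a defining minimizer fails to exist uniquely. By Theorem 1(i), these changes are uniformly $o_p(1)$. The joint law of any collection of the $\eta_k$ is invariant under orthogonal maps fixing $\iota_1$ and the corresponding $e_k$.

Let $\ell_j=H^{-1}\iota_j/\|H^{-1}\iota_j\|$. By C1(ii),

$$\sum_j(\ell_j^Tv)^2\le C\|v\|^2\qquad\text{for all }v.\tag{16}$$

Put $x_{jk}=p^{1/2}\ell_j^Te_k$ and $y_{jk}=p^{1/2}\ell_j^T\eta_k$. Let $\bar x_j$ and $\bar y_j$ be their averages over $k=1,\dots,p$. Then $p^{-1}\sum_kx_{jk}^2=1$. By spherical symmetry, each moment of $y_{jk}$ is bounded uniformly in $j,k$ and $n$.

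It suffices to prove the theorem for the triples

$$\big(y_{j0},\ R_j,\ R_j-(\bar x_j+\bar y_j)^2\big),\qquad R_j=\frac1p\sum_{k=1}^p(x_{jk}+y_{jk})^2.\tag{17}$$

Indeed, by (16), the replacements above change the first entry, and the square roots of the other two, by $o_p(1)$ in mean square over $j$.

*Inner products.* Let $J,J',K_1,\dots,K_r$ be independent uniform indices in $\{1,\dots,p\}$, independent of the data, with $r$ fixed. Since $\sum_k(e_k^{(1)})^2=1$, we have $e_{K_i}^{(1)}\to0$ in probability.

Apply Theorem 1(i) first with $s=0$ and $e=e_k$. Apply it again with $s=Te_l$, $e=(e_k-e_l)/2^{1/2}$ and step $2^{1/2}T$. For $i\ne i'$, we obtain in probability

$$\eta_0^T\eta_{K_i}\to0,\qquad \|\eta_{K_i}\|^2\to A+B-1,\qquad \|\eta_{K_i}-\eta_{K_{i'}}\|^2\to2(A-1).$$

It follows that $\eta_{K_i}^T\eta_{K_{i'}}\to B$.

*A Gaussian limit.* Let $P$ be the projection on the span of $\iota_1,e_{K_1},\dots,e_{K_r}$. These spanning vectors are asymptotically orthonormal. Their inner products with $\eta_0,\eta_{K_1},\dots,\eta_{K_r}$ are either zero by construction or have mean square $O(1/p)$. Hence $P$ maps each of the latter vectors to $o_p(1)$.

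By (16), $p^{1/2}\|P\ell_J\|=O_p(1)$ and $\ell_J^T\ell_{J'}=o_p(1)$. Components in the range of $P$ therefore contribute $o_p(1)$ to $y_{J0}$ and $y_{JK_i}$, and likewise for $J'$.

Given the indices, the remaining components are jointly invariant under rotations of a space of dimension at least $p-r-1$. A fixed block of a uniformly distributed orthogonal matrix, multiplied by the square root of its dimension, converges to independent standard normals. Hence

$$(y_{J0},y_{JK_1},\dots,y_{JK_r})\ \to\ \big(G_1,\ \{B^{1/2}G_2+(A-1)^{1/2}G_i'\}_{i\le r}\big)\tag{18}$$

in distribution, where the $G_i'$ are further independent standard normals. The vector for $J'$ converges jointly to an independent copy. The convergence also holds conditionally on the indices, in probability. By the uniform moment bounds, conditional moments converge in mean square.

*Averaging over the refits.* The third entry of (17) equals $1-\bar x_j^2+2C_j+V_j$, where

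$$C_j=\frac1{p^2}\sum_{k,l}x_{jk}(y_{jk}-y_{jl}),\qquad V_j=\frac1{2p^2}\sum_{k,l}(y_{jk}-y_{jl})^2.$$

Since $p^{-1/2}\sum_ke_k$ is a unit vector, (16) gives $E\bar x_J^2\le C/p$.

Put $\Delta_1=y_{JK_1}-y_{JK_2}$ and $\Delta_2=y_{JK_3}-y_{JK_4}$. By (18), these are asymptotically independent $N\{0,2(A-1)\}$ variables. Therefore

$$E(V_J-A+1)^2=E\{(\Delta_1^2/2-A+1)(\Delta_2^2/2-A+1)\}\to0.$$

Since $E(x_{JK_1}^2x_{JK_3}^2)=1$, the Cauchy–Schwarz inequality also gives

$$EC_J^2=E\{x_{JK_1}x_{JK_3}E(\Delta_1\Delta_2\mid\text{indices})\}\to0.$$

The third entry of (17), evaluated at $J$, thus converges to $A$.

Finally, $E(\bar y_J-r^{-1}\sum_iy_{JK_i})^2\le C/r$. Letting $r\to\infty$ after $n\to\infty$ in (18) gives $(y_{J0},\bar y_J)\to(G_1,B^{1/2}G_2)$. The triples at $J$ and $J'$ therefore converge to independent copies of $(G_1,A+BG_2^2,A)$. The average over $j$ of any bounded continuous function of the triple then has the required limiting mean and a vanishing variance. This proves Theorem 2. ∎

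*Verification of C4(ii) for (4).* Work in standardized coordinates. The covariance bound for sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1) gives $n^{-1}\sum_iz_iz_i^T\to I$ and $n^{-1}\sum_i\psi_i^2z_iz_i^T\to\nu^2I$ in operator norm, in probability.

The transformed $\hat\beta$ has norm $O_p\{(p/n)^{1/2}\}$. This follows from Sections A.1–A.2, together with Theorem 1(ii) when a penalty is present. A fitted residual can differ in sign from its error only if $i\in\mathcal N$ or $|z_i^T\hat\beta|\ge\delta_0$. There are $m+O_p(p/\delta_0^2)=o_p(n)$ such indices.

The same covariance bound, with a union bound over subsets, gives $\|\sum_{i\in\mathcal I}z_iz_i^T\|\le C\{p+k\log(\mathrm en/k)\}$ for all $\mathcal I$ with $|\mathcal I|=k\ge1$, with probability tending to one. The sign changes are therefore negligible.

## Appendix C: Proof of Theorem 3

Take $\beta_0=0$ and $f_0=1$, and put $T=\nu n^{1/2}$. The slopes are exchangeable, so (i) and (ii) follow from Theorem 2. Below we use only Sections A.1–A.2 and Lemma 3(c), which impose no condition on $T/p$.

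*Linear response in one direction.* Put $\varrho(y)=nb^\circ(y)-y$, and let $e\perp\iota_1$ be a nonrandom unit vector. By Lemma 1, $\|\varrho(W)\|=o_p\{(np)^{1/2}\}$. The law of $\varrho(W)$ is invariant under rotations of the slopes, so $e^T\varrho(W)=o_p(n^{1/2})$. Together with (8), this proves the asserted asymptotic normality.

For fixed $c\ge0$, the joint law of the near observations and $W+cTe$ is contiguous to that of the near observations and $W$. Indeed, given the errors, this is a Gaussian shift by $cT/S\to c$ standard deviations. Thus $e^T\varrho(W+cTe)=o_p(n^{1/2})$ as well, and

$$(n/T)\,e^T(\hat\beta[cTe]-\hat\beta)\to c\quad\text{in probability}.\tag{19}$$

Define

$$F(y)=\nu^{-2}\sup_b\{Ty^T(b-\hat\beta)-L_n(b)+L_n(\hat\beta)\}.$$

This function is convex and nonnegative, with $F(0)=0$. The left side of (19) is a subgradient of $c\mapsto F(ce)$. Integration and monotonicity give $F(ce)\to c^2/2$ in probability. By (10), (12) and Lemma 1, we also have

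$$F(y)\le\nu^{-2}Ty^T\{b^\circ(W+Ty)-b^\circ(W)\}\le O_p(p^{1/2})\|y\|\tag{20}$$

uniformly in $\|y\|\le1$.

*The estimated square root.* Write $\Omega_n^{1/2}/\nu=I+\Delta$, where $\|\Delta\|=o_p(1)$. Let $P$ now denote the projection on $\iota_1^\perp$, and let $g\sim N\{0,P/(4p)\}$ be independent of the data. Then $\|g\|\to1/2$. Rotation invariance and monotonicity along rays give $F(cg)\to c^2/8$. By convexity,

$$3F(g/3)\le F\{(I+\Delta)g\}+F(-P\Delta g)+F(-\iota_1\iota_1^T\Delta g).$$

The last term is $o_p(1)$ by (20), because $\iota_1^T\Delta g=o_p(p^{-1/2})$.

For the middle term, fix $\epsilon>0$ and condition on data with $\|\Delta\|\le\epsilon$. There is a conditionally independent centered Gaussian vector $g'$ such that both $-P\Delta g+g'$ and $-P\Delta g-g'$ have the law of $\epsilon g$. Convexity gives $F(-P\Delta g)\le\epsilon^2/8+o_p(1)$.

Since $\epsilon$ is arbitrary, $F\{(I+\Delta)g\}\ge1/24-o_p(1)$. By monotonicity, the same bound holds with $g/\|g\|$ in place of $g$. Both matrices in (4) are equivariant under rotations of the slopes, so it also holds with $\iota_k$, $k\ge2$. With $u_k=(n/T)(b_k-\hat\beta)$, we conclude that

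$$u_k^T(I+\Delta)\iota_k\ge F\{(I+\Delta)\iota_k\}\ge1/24-o_p(1).\tag{21}$$

*Divergence.* Suppose that $p/n^{1/2}\to\infty$, so that $T=o(p)$. Put $d=b_k-\hat\beta$. By (12) and the optimality of $b_k$, with probability tending to one,

$$p\,\mathcal L_0(d)\le L_n(b_k)-L_n(\hat\beta)\le2T\|d\|=o(p)\|d\|.$$

Apply Lemmas 2 and 3(c) with $e=\iota_k$ and with $e=\iota_1$. They give $|u_k^{(k)}|+|u_k^{(1)}|=o_p(1)\|u_k\|$. The left side of (21) is therefore $o_p(1)\|u_k\|$. This forces $\|u_k\|\to\infty$ in probability, and the component of $u_k$ orthogonal to $\iota_1$ and $\iota_k$ also diverges in norm.

That component is spherically symmetric. Hence $p(u_k^{(j)})^2\to\infty$ in probability for $k\notin\{1,j\}$, with the same law for every such $k$. For each fixed $M$, the proportion of indices $k$ with $p(u_k^{(j)})^2\le M$ thus tends to zero in probability. Consequently,

$$\hat\sigma_j^2/\sigma_j^2=\frac1p\sum_{k=1}^pp\,(u_k^{(j)})^2\to\infty$$

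in probability, which proves (iii). ∎
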